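\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\muC}{\mu_{\mathrm C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\atanh}{atanh}

\title{Optimal Linear Dimension Reduction\\ Preserving a Function of the $p$-Norm at All Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

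\begin{document}
\maketitle

\begin{abstract}
For $N$ points under the $p$-norm, $1\le p<2$, we give a random linear map to $O(\epsilon^{-2}\ln N)$ dimensions and an explicit translation invariant metric on the target. The distance between any two images is a fixed strictly concave function of the original distance, up to a factor $1+\epsilon$ in the argument. Casey proved such a statement for $p=1$ and pairs that are not too close; here no pair is excluded. More generally, for every function growing no faster than a fixed power below one, we determine the optimal target dimension of an oblivious linear embedding up to a constant factor, jointly in the accuracy, the failure probability, and the smallest distance of interest. Matrices of stable random variables are always optimal. We also characterize the concave functions that linear maps can preserve in logarithmic dimension, even when the map may depend on the points.
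\end{abstract}

\noindent\textbf{MSC:} 46B85, 46B09, 60E07, 68W20.\\
\textbf{Keywords:} dimension reduction, random projection, metric preserving function, stable distributions, volume sampling.

\section{Introduction}\label{sec:intro}

By the lemma of Johnson and Lindenstrauss~\cite{JL}, a suitable random matrix $F$ with $k=O(\epsilon^{-2}\ln N)$ rows is likely to satisfy
\[
(1-\epsilon)\norm{x-y}_2\le\norm{Fx-Fy}_2\le(1+\epsilon)\norm{x-y}_2
\]
for all pairs from a given set $P\subset\R^D$ of $N$ points. The map is linear, so images can be added and updated. It is also oblivious: its law does not depend on $P$.

For the 1-norm, Brinkman and Charikar~\cite{BC} and Lee and Naor~\cite{LN} show that bounded distortion in $\ell_1^k$ can require $k$ polynomial in $N$. Linear maps are more limited still. Charikar and Sahai~\cite{CS} rule them out for $p=1$, and Lee, Mendel, and Naor~\cite{LMN} do so for all $p\ne2$ and arbitrary normed targets. Wang and Woodruff~\cite{WW} and Li, Woodruff, and Yasuda~\cite{LWY} study the tradeoffs that remain for oblivious maps. A recent preprint~\cite{OAI} obtains dimension $N^{o(1)}$ for $1<p<\infty$, with maps that need not be linear.

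There are several ways around these obstructions. Indyk~\cite{Indyk} takes $F$ with $p$-stable entries and recovers $\norm{x-y}_p$ from the median of the absolute coordinates of $Fx-Fy$, and Li, Hastie, and Church~\cite{LHC} study other estimators. These do not obey the triangle inequality. The average of fractional powers underlying the estimator of Li and Hastie~\cite{LH} does obey it, but has polynomial tails for any fixed positive exponent. Ostrovsky and Rabani~\cite{OR} and Bartal and Gottlieb~\cite{BG} keep a normed target, giving up linearity over $\R$ and preserving only a range of distances.

The closest work to ours is that of Casey~\cite{Casey}. He keeps $F$ linear, and asks for a metric $\rho$ on $\R^k$ and a concave increasing function $\mu$ with
\begin{equation}\label{eq:goal}\tag{$\star$}
\mu\left(\frac{\norm{x-y}_p}{1+\epsilon}\right)\le\rho(Fx,Fy)\le\mu\big((1+\epsilon)\norm{x-y}_p\big).
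\end{equation}
Since the error sits inside $\mu$, a nearest neighbor for $\rho$ is a $(1+\epsilon)^2$-approximate nearest neighbor for the $p$-norm, however slowly $\mu$ grows. Casey's main theorem gives~\eqref{eq:goal} for $p=1$, a Cauchy matrix $F$ with $O(\epsilon^{-2}(1-\epsilon)^{-2}\ln N)$ rows, and
\[
\muC(\lambda):=\atanh\Big(\frac{\sqrt{2\lambda}}{1+\lambda}\Big)+\frac12\ln(1+\lambda^2)=\ln(1+\sqrt{2\lambda}+\lambda),
\]
but only for pairs at distance at least $\sqrt{1+\epsilon}$. He reaches distance $\epsilon^2/3$ with an extra factor $\ln(1/\epsilon)$ in the dimension. Below that he has only a lower estimate for $\rho$, in dimension $O(\epsilon^{-2}\ln^2N)$.

We remove the restriction on distances, and we find the optimal dimension for a general $\mu$. Fix $0<p<2$ and $0<\alpha<\min\{1,p\}$. Throughout, $c$, $C$, and the constants implied by $\asymp$ are positive and depend only on $p$ and $\alpha$. Call $\mu:[0,\infty)\to[0,\infty)$ \emph{$\alpha$-admissible} if it is continuous and strictly increasing, $\mu(0)=0$, and
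\[
\mu(t\lambda)\le t^\alpha\mu(\lambda)\quad\text{for all }t\ge1,\ \lambda>0.
\]
Let $X$ be standard $p$-stable, $\E e^{isX}=e^{-\abs{s}^p}$, so that $X$ is Cauchy when $p=1$. Our metric on $\R^k$ is
\begin{equation}\label{eq:rho}
\rho_\mu(u,v):=\sup_{s>0}\ \mu(s)\min\Big\{1,\ \frac1k\sum_{j=1}^k\phi\Big(\frac{u_j-v_j}{s}\Big)\Big\},
\qquad
\phi(z):=\frac{\min\{\abs z,R\}^\beta}{\E\min\{\abs X,R\}^\beta},
\end{equation}
where $\beta:=(\alpha+\min\{1,p\})/2$ and $R$ is a constant fixed in~\eqref{eq:R}. It is translation invariant and generates the usual topology (lemma~\ref{lem:metric}).

The target dimension is governed by how much $\mu$ can grow under a dilation. Given a cutoff $r\ge0$ and a failure probability $\delta$, put
\begin{equation}\label{eq:Lambda}
M(t)=M_r(t):=\sup_{\lambda>r}\frac{\mu(t\lambda)}{\mu(\lambda)},
\qquad
\Lambda:=\max_{1\le t\le T}\frac{M(t)}{\ln(et)},
\qquad\text{where}\quad\frac{T^p}{M(T)}=\frac1\delta .
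\end{equation}
Say that a random pair $(F,\rho)$, consisting of a linear map $F:\R^D\to\R^k$ and a translation invariant metric on $\R^k$, is an \emph{$(\epsilon,\delta)$-embedding above $r$} if each fixed $x,y$ with $\norm{x-y}_p>r$ satisfy~\eqref{eq:goal} with probability at least $1-\delta$. The metric may depend on $F$; we assume only that $\rho(Fx,0)$ is jointly measurable in $x$ and the randomness. The choice $r=0$ covers all pairs.

\begin{thm}\label{thm:main}
Let $\mu$ be $\alpha$-admissible, $r\ge0$, $0<\epsilon<1$, and $0<\delta\le1/64$.
\begin{enumerate}
\item[(a)] If $k\ge C(\epsilon^{-2}+\Lambda)\ln(1/\delta)$ and the entries of $F$ are independent copies of $X$, then $(F,\rho_\mu)$ is an $(\epsilon,\delta)$-embedding above $r$, for every $D$.
\item[(b)] If $D\ge(\epsilon\delta)^{-C}$, then every $(\epsilon,\delta)$-embedding above $r$ has $k\ge c(\epsilon^{-2}+\Lambda)\ln(1/\delta)$.
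\end{enumerate}
\end{thm}

The median estimator uses $O(\epsilon^{-2}\ln(1/\delta))$ rows, so $\Lambda\ln(1/\delta)$ is the price of the triangle inequality. This price does not involve $\epsilon$. For a well chosen $\mu$ it is negligible even with $r=0$.

\begin{cor}[All Scales]\label{cor:all}
Let $1\le p<2$. The function
\[
\mu_*(\lambda):=\Big(\ln\lambda+\sqrt{1+\ln^2\lambda}\Big)^{1/2},\qquad\mu_*(0):=0,
\]
is strictly concave, unbounded, and $\frac12$-admissible. For any $a>0$ and any set $P\subset\R^D$ of $N\ge2$ points, a $p$-stable matrix $F$ and the metric $\rho_{\mu_*}$ satisfy~\eqref{eq:goal} with $\mu=\mu_*$ for \emph{all} $x,y\in P$ with probability at least $1-N^{-a}$, provided
\[
k\ge\frac{C}{\epsilon^2}\ln(N^{a+2}).
\]
\end{cor}

\begin{cor}[Powers and Casey's Function]\label{cor:examples}
In the setting of theorem~\ref{thm:main}, the optimal dimension for $\mu(\lambda)=\lambda^\alpha$ is
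\[
k\asymp\epsilon^{-2}\ln(1/\delta)+\delta^{-\alpha/(p-\alpha)}.
\]
For $p=1$, $\mu=\muC$, and $0\le r\le1$, it is
\[
k\asymp\frac1{\epsilon^2}\ln\frac1\delta+\frac1{\sqrt r}\ln\Big(1+\frac{\sqrt r}{\delta}\Big),
\]
where the last term is read as $1/\delta$ when $r=0$.
\end{cor}

So with Casey's own matrix and function, dimension $O(\epsilon^{-2}\ln N)$ suffices for all distances above $\epsilon^4$ once the metric is changed. On the other hand, no oblivious linear map and no translation invariant metric can preserve $\muC$ at all scales in dimension $o(1/\delta)$.

Theorem~\ref{thm:main}(b) concerns oblivious maps and the failure probability of a single pair. For maps tailored to $P$ we do not determine the dimension for every $\mu$, but we do determine when it is logarithmic, or any given power of a logarithm. Call a translation invariant metric \emph{star-shaped} if $\rho(sz,0)\le\rho(z,0)$ for $0\le s\le1$. Norms, Casey's metric, and $\rho_\mu$ all qualify.

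\begin{thm}\label{thm:char}
Let $1\le p<2$ and $\gamma\ge1$. Let $\mu$ be concave, continuous, and strictly increasing, with $\mu(0)=0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $M_0(t)=O(\ln^\gamma t)$ as $t\to\infty$.
\item[(ii)] There is an $A$ such that, for all $D$ and all $P\subset\R^D$ with $N\ge2$ points, some linear map $F$ to $\R^k$, $k\le A\ln^\gamma N$, and some star-shaped metric $\rho$ satisfy
\begin{equation}\label{eq:dist}
\mu(\norm{x-y}_p)\le\rho(Fx,Fy)\le A\mu(\norm{x-y}_p)\quad\text{for all }x,y\in P.
\end{equation}
\end{enumerate}
\end{thm}

Casey also makes two conjectures about his particular metric. Appendix~\ref{app:conj} proves the one on $p$-stable matrices and disproves the one on small distances.

\section{Overview of the Proof}\label{sec:overview}

We first record some consequences of admissibility. We have $M(1)=1$ and
\begin{equation}\label{eq:M}
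M(t)\le M(st)\le s^\alpha M(t)\quad\text{for }s,t\ge1.
\end{equation}
Hence $t^p/M(t)$ increases continuously from $1$ to $\infty$, and $T$ is well defined. Writing $L:=\ln(1/\delta)$ from now on,
\begin{equation}\label{eq:T}
\delta^{-1/p}\le T\le\delta^{-1/(p-\alpha)},\qquad\ln(eT)\asymp L,\qquad M(T)\le C\Lambda L.
\end{equation}

Let $F$ be $p$-stable and $\lambda=\norm{x-y}_p>0$. The coordinates of $Fx-Fy$ are $\lambda X_1,\dots,\lambda X_k$, with the $X_j$ independent copies of $X$. Substituting $s=t\lambda$ in~\eqref{eq:rho},
\begin{equation}\label{eq:rep}
\rho_\mu(Fx,Fy)=\sup_{t>0}\mu(t\lambda)\min\{1,S(t)\}
\quad\text{with}\quad
S(t):=\frac1k\sum_{j=1}^k\phi(X_j/t).
\end{equation}
The function $S$ is nonincreasing and $\E S(1)=1$. If $S(\hat t)=1$, then $\hat t\lambda$ is an M-estimator of scale in the sense of Huber~\cite{Huber}. As $\phi$ is bounded, it is accurate once $k\ge C\epsilon^{-2}L$. We would like to use $\mu(\hat t\lambda)$ as the distance, but it need not be a metric. The supremum in~\eqref{eq:rep} is always a metric, and it equals $\mu(\hat t\lambda)$ unless some $t>\hat t$ contributes more.

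For bounded $t$, such contributions are controlled by $\E S(t)\le t^{-\alpha}$, which offsets the growth of $\mu$. For large $t$, we only need the inequality $M(t)S(t)\le1$, in which $\epsilon$ does not appear. This is why the two costs in theorem~\ref{thm:main} add. With probability about $\delta$, on the order of $L/\ln t$ of the $X_j$ exceed $t$, and each adds about $M(t)/k$ to $M(t)S(t)$. This leads to the definition of $\Lambda$.

The converse turns the same picture into a use of the triangle inequality. Because $F$ has rank at most $k$, a typical sign vector has the same image as a vector with $O(k)$ nonzero coordinates. Because $p<2$, that sparse vector is much shorter. We cut it into $O(k/n)$ blocks of $n\asymp L/\ln t$ coordinates, and show that \emph{all} such blocks have short images at once. This gives $M(t)\le C(1+k/n)$. At the endpoint $t=T$ a union bound over blocks loses a power of $\delta$. There we let some coordinates have long images, bound how many do, and choose the sparse vector so as to use few of them.

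Section~\ref{sec:finish} derives the results of the introduction from the tail estimates of sections~\ref{sec:upper} and~\ref{sec:lower} and the lower bounds of section~\ref{sec:dim}. Appendix~\ref{app:moment} contains the basic properties of $\rho_\mu$ and $S$, and appendix~\ref{app:sparse} constructs the sparse vectors.

\section{Finishing the Proof}\label{sec:finish}

\begin{proof}[Proof of theorem~\ref{thm:main}(a)]
Let $\lambda=\norm{x-y}_p>r$. With probability at least $1-\delta$, the conclusions of lemmas~\ref{lem:large}, \ref{lem:moderate}, and~\ref{lem:lowertail} all hold. Taking $t=1/(1+\epsilon)$ in~\eqref{eq:rep}, lemma~\ref{lem:lowertail} gives the left inequality of~\eqref{eq:goal}.

For the right inequality, we bound each term of the supremum by $\mu((1+\epsilon)\lambda)$. For $t\le1+\epsilon$, monotonicity of $\mu$ suffices. For $1+\epsilon\le t\le t_0$, lemma~\ref{lem:moderate} and admissibility give
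\[
\mu(t\lambda)S(t)\le\mu(t\lambda)\Big(\frac{1+\epsilon}t\Big)^\alpha\le\mu((1+\epsilon)\lambda).
\]
For $t\ge t_0$, lemma~\ref{lem:large} gives $\mu(t\lambda)S(t)\le\mu(\lambda)M(t)S(t)\le\mu(\lambda)$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}(b)]
Lemma~\ref{lem:accuracy} gives $\epsilon^{-2}L\le25k$. Let $1\le t\le T$, and let $C_1$ be the constant of lemma~\ref{lem:blocks}. If $L\ge2C_1\ln(et)$, that lemma gives
\[
\frac{M(t)L}{\ln(et)}\le24L+Ck\le Ck.
\]
Otherwise $M(t)L/\ln(et)\le2C_1M(T)\le Ck$ by lemma~\ref{lem:endpoint}. Maximizing over $t$ yields $\Lambda L\le Ck$.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:all}]
Write $\mu_*(e^u)=e^{h(u)}$ with $h(u)=\frac12\asinh u$. Then $h(\pm\infty)=\pm\infty$ and $0<h'(u)=\frac12(1+u^2)^{-1/2}\le\frac12$, so $\mu_*$ is unbounded and $\frac12$-admissible. At $\lambda=e^u$,
\[
\frac{\lambda^2\mu_*''(\lambda)}{\mu_*(\lambda)}=h'(u)\Big(h'(u)-\frac u{1+u^2}-1\Big)<0,
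\]
because $h'(u)$ and $-u/(1+u^2)$ are at most $\frac12$ and are never both equal to it. Since $h'$ is even and decreases in $\abs u$, the increment $h(u+v)-h(u)$ for $v\ge0$ is largest at $u=-v/2$. Therefore
\[
M_0(e^v)=e^{\asinh(v/2)}=\frac v2+\sqrt{1+\frac{v^2}4}\le1+v,
\]
and $\Lambda=1$. Apply theorem~\ref{thm:main}(a) with $r=0$ and $\delta=\min\{1/64,N^{-a-2}\}$, and sum over the pairs.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:examples}]
If $M(t)=t^\alpha$, then $T=\delta^{-1/(p-\alpha)}$ and $\Lambda L\asymp T^\alpha$. This settles the powers.

The function $u\mapsto\muC(u^2)=\ln(1+\sqrt2u+u^2)$ has second derivative
\[
-\frac{2\sqrt2u+2u^2}{(1+\sqrt2u+u^2)^2}\le0,
\]
so $\muC$ is $\frac12$-admissible. As $\muC(\lambda)\sim\sqrt{2\lambda}$ at $0$, we get $M_0(t)=\sqrt t$, which settles $r=0$.

Let $0<r\le1$. We have $\ln(1+u)\le\muC(u^2)\le2\ln(1+u)$. The ratio $\ln(1+\sqrt t\,u)/\ln(1+u)$ is nonincreasing in $u$, since $u/((1+u)\ln(1+u))$ is. So
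\[
M(e^v)\asymp r^{-1/2}f(v)\quad\text{with}\quad f(v):=\ln(1+\sqrt r\,e^{v/2}).
\]
The function $f$ is convex and $f'(0)\ge f(0)/4$. With $V=\ln T$, it follows that $f(0)\le4f(V)/V$, and that
\[
f(v)\le f(0)+\frac vVf(V)\le(4+v)\frac{f(V)}V\quad\text{for }0\le v\le V.
\]
Hence $\Lambda L\asymp M(T)\asymp r^{-1/2}\ln(1+z)$, where $z=\sqrt{rT}$. The equation defining $T$ reads $z^2/\ln(1+z)\asymp\sqrt r/\delta$. The left side is comparable to $z$ for $z\le1$ and lies between $z$ and $2z^2$ for $z\ge1$. In both cases $\ln(1+z)\asymp\ln(1+\sqrt r/\delta)$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:char}]
Assume (i), and put
\[
\tilde\mu(\lambda):=\int_1^\infty\mu(t\lambda)\,t^{-3/2}\,dt.
\]
By (i), $\tilde\mu/\mu$ is bounded above and below by positive constants. The function $\tilde\mu$ is continuous and strictly increasing, and $\tilde\mu(\lambda)/\sqrt\lambda=\int_\lambda^\infty\mu(s)s^{-3/2}ds$ decreases. So $\tilde\mu$ is $\frac12$-admissible and also satisfies (i). By~\eqref{eq:T}, it has $\Lambda L=O(L^\gamma)$ for $r=0$. Theorem~\ref{thm:main}(a) with $\epsilon=1/2$ and $\delta=1/(64N^2)$ gives (ii), with $\rho$ a constant multiple of $\rho_{\tilde\mu}$.

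Assume (ii). For every large power of two $D$, lemma~\ref{lem:walsh} applies to all $\lambda>0$ with $k=\lfloor A\ln^\gamma(2D+1)\rfloor$. It gives $M_0(D^{1/p-1/2})\le3A^2\ln^\gamma(2D+1)$. Since $M_0$ is nondecreasing, (i) follows.
\end{proof}

\section{Upper Tails}\label{sec:upper}

We use the standard facts that $X$ has a bounded density and that $\Prob\{\abs X>u\}\le C_0u^{-p}$ for all $u>0$, with $C_0\ge1$ depending on $p$~\cite[chapter~1]{ST}. Note also that $\phi(z)\le C\min\{\abs z,1\}^\beta$.

\begin{lem}[Large Dilations]\label{lem:large}
There is a $t_0\ge e$, depending only on $p$ and $\alpha$, with the following property. If $k\ge C\Lambda L$, then with probability at least $1-\delta/3$,
\[
M(t)S(t)\le1\quad\text{for all }t\ge t_0.
\]
\end{lem}
\begin{proof}
Let $X_1^*\ge\dots\ge X_k^*$ be the $\abs{X_j}$ in decreasing order, and put
\[
u_j:=\big(4eC_0\,(k/j)\,\delta^{-1/j}\big)^{1/p}.
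\]
Then $\Prob\{X_j^*>u_j\}\le(ek/j)^j(C_0u_j^{-p})^j=4^{-j}\delta$. So with probability at least $1-\delta/3$ we have $X_j^*\le u_j$ for every $j$. We work on this event. Let $\kappa=(\beta-\alpha)/2$, fix $t\ge e$, and split the sum
\[
M(t)S(t)=\frac{M(t)}k\sum_{j=1}^k\phi(X_j^*/t)
\]
at $J:=L/(\kappa\ln t)$.

For $j>J$ we have $\delta^{-\beta/(pj)}\le e^{L/j}\le t^\kappa$. Since $M(t)\le t^\alpha$ and $\beta<p$, these indices contribute at most
\[
Ct^{\alpha-\beta+\kappa}\,\frac1k\sum_{j=1}^k(k/j)^{\beta/p}\le Ct^{-\kappa}.
\]
Choose $t_0$ so that this is at most $1/2$ for $t\ge t_0$.

It remains to bound the contribution of $j\le J$ by $1/2$. If $t\le T$, it is at most
\[
\frac{\phi(R)JM(t)}k\le\frac{2\phi(R)}\kappa\cdot\frac{\Lambda L}k,
\]
which suffices. If $t>T$, then $J\le p/\kappa$ by~\eqref{eq:T}. By~\eqref{eq:M} and $\alpha<\beta$, we have $M(t)\min\{u_1/t,1\}^\beta\le M(u_1)$, so the contribution is at most $CM(u_1)/k$. By~\eqref{eq:T}, we may make $k/M(T)$ larger than any given constant. Then $u_1=T(4eC_0k/M(T))^{1/p}\ge T$, and~\eqref{eq:M} gives
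\[
\frac{M(u_1)}k\le C\Big(\frac{M(T)}k\Big)^{1-\alpha/p},
\]
which is as small as required.
\end{proof}

\begin{lem}[Bounded Dilations]\label{lem:moderate}
If $k\ge C\epsilon^{-2}L$, then with probability at least $1-\delta/3$,
\[
S(t)\le\Big(\frac{1+\epsilon}t\Big)^\alpha\quad\text{for all }1\le t\le t_0.
\]
\end{lem}
\begin{proof}
Lemma~\ref{lem:mean} gives $\E S(t)\le t^{-\alpha}$ for $t\ge1$. Lemma~\ref{lem:dkw} with $\eta=\alpha\epsilon t_0^{-\alpha}/2$ then gives $S(t)\le(1+\alpha\epsilon/2)t^{-\alpha}$ on $[1,t_0]$, with the stated probability. Finally, $(1+\epsilon)^\alpha\ge1+\alpha\ln(1+\epsilon)\ge1+\alpha\epsilon/2$.
\end{proof}

\section{Lower Tails}\label{sec:lower}

A supremum is bounded below by any one of its terms, so the lower tail involves neither $\mu$ nor $r$.

\begin{lem}[Lower Tail]\label{lem:lowertail}
If $k\ge C\epsilon^{-2}L$, then $S(1/(1+\epsilon))\ge1$ with probability at least $1-\delta/3$.
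\end{lem}
\begin{proof}
By lemma~\ref{lem:mean}, the expectation is at least $(1+\epsilon)^\alpha\ge1+\alpha\epsilon/2$. Apply lemma~\ref{lem:dkw} with $\eta=\alpha\epsilon/2$.
\end{proof}

\section{Lower Bounds on the Target Dimension}\label{sec:dim}

Until section~\ref{sec:tailored}, $(F,\rho)$ is an arbitrary $(\epsilon,\delta)$-embedding above $r$, and $D\ge(\epsilon\delta)^{-C}$. We may restrict $F$ to a coordinate subspace $\R^d$ with $d\le D$. We then write $\Pi$ for the orthogonal projection of $\R^d$ onto the orthogonal complement of the kernel of the restriction. Thus $Fx$ depends only on $\Pi x$, and $\tr\Pi\le k$.

\subsection{The Accuracy Term}

The first bound does not use the triangle inequality and is of a known type; see~\cite{GW} and~\cite[section~5.1]{GLWYZ}. We include the short proof.

\begin{lem}\label{lem:accuracy}
We have $k\ge L/(25\epsilon^2)$.
\end{lem}
\begin{proof}
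Fix $\lambda>2r$. Let $G\in\R^D$ have i.i.d.\ centered Gaussian coordinates, independent of $(F,\rho)$, with $\E\norm G_p^p=\lambda^p$. By Chebyshev's inequality, $\norm G_p$ is within a factor $1+\epsilon$ of $\lambda$ except with probability $C/(D\epsilon^2)\le\delta$. Put $\theta=(1+\epsilon)^5$. Each of the inequalities
\[
\rho(FG,0)\le\mu((1+\epsilon)^2\lambda),\qquad\rho(F(\theta G),0)\ge\mu((1+\epsilon)^3\lambda)
\]
fails with probability at most $2\delta$. Fix a realization of $(F,\rho)$ for which the two conditional failure probabilities sum to at most $4\delta$. As $\mu$ is strictly increasing, we obtain a test between the densities $f_0$ of $\Pi G$ and $f_1$ of $\theta\Pi G$ on the range of $\Pi$, with total error at most $4\delta$. By the Cauchy--Schwarz inequality,
\[
4\delta\ge\int\min\{f_0,f_1\}\ge\frac12\Big(\int\sqrt{f_0f_1}\Big)^2=\frac12\cosh(\ln\theta)^{-\tr\Pi}\ge\frac12e^{-25k\epsilon^2/2}.
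\]
The claim follows because $\ln(1/(8\delta))\ge L/2$.
\end{proof}

\subsection{Blocks of Coordinates}

Given $\lambda>r$, $t\ge1$, and $d\le D$, put
\[
b:=d^{1/p}/t\quad\text{and}\quad q(x):=\frac{\rho(F(\lambda x/b),0)}{\mu(\lambda)}\quad\text{for }x\in\R^d.
\]
The random function $q$ is even and subadditive, and it depends only on $\Pi x$. We claim that
\begin{equation}\label{eq:q}
\Prob\{q(x)>6u^\alpha\}\le2\delta\quad\text{whenever }u\ge1\text{ and }\norm x_p\le ub.
\end{equation}
If $\norm x_p\ge b$, then~\eqref{eq:goal} and admissibility give $q(x)\le2(\norm x_p/b)^\alpha$ with probability at least $1-\delta$. If $0<\norm x_p<b$, write $x$ as the difference of two multiples of itself, of norms $b+\norm x_p$ and $b$, and apply this bound to each. This proves~\eqref{eq:q}.

Let $\sigma$ be uniform on $\{-1,1\}^d$ and independent of $(F,\rho)$. Since $\norm{\lambda\sigma/b}_p=t\lambda$, we have $q(\sigma)\ge\mu(t\lambda)/(2\mu(\lambda))$ with probability at least $1-\delta$. Consequently, for any number $H$,
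\begin{equation}\label{eq:reduce}
\text{if }\Prob\{q(\sigma)\le H\}\ge\tfrac14\text{ for every }\lambda>r,\quad\text{then }M(t)\le2H.
\end{equation}

The sparse vectors we use depend on $F$, so~\eqref{eq:q} does not apply to them directly. The following Steinhaus type argument passes from most vectors to all vectors.

\begin{lem}\label{lem:diff}
Let $K$ be a symmetric convex body in an $n$-dimensional subspace of $\R^d$. If $q>h$ on a fraction less than $2^{-n-1}$ of the volume of $K$, then $q\le2h$ on all of $K$.
\end{lem}
\begin{proof}
Let $y\in K$. For $w$ in the set $(K-y)/2$, which has relative volume $2^{-n}$, both $w$ and $w+y$ lie in $K$. Hence some such $w$ has $q(w)\le h$ and $q(w+y)\le h$.
\end{proof}

\begin{lem}[Blocks]\label{lem:blocks}
There is a $C_1$, depending only on $p$, such that for $1\le t\le T$ with $L\ge2C_1\ln(et)$,
\[
\frac{M(t)L}{\ln(et)}\le24L+Ck.
\]
\end{lem}
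\begin{proof}
Let $m=\lceil(3t)^{2p/(2-p)}\rceil$, and choose $C_1$ so that $2em\le(et)^{C_1}$ for all $t\ge1$. Put
\[
n=\Big\lfloor\frac L{2C_1\ln(et)}\Big\rfloor\ge1\quad\text{and}\quad d=nm.
\]
By~\eqref{eq:T}, $d\le\delta^{-C}\le D$. For each set $I$ of $n$ coordinates, let $K_I$ be the Euclidean ball of radius $3\sqrt d$ in $\R^I$. Every $x\in K_I$ has $\norm x_p\le3\sqrt d\,n^{1/p-1/2}\le b$. By~\eqref{eq:q}, the expected fraction of $K_I$ on which $q>6$ is at most $2\delta$. The probability that this fraction is at least $2^{-n-1}$ for some $I$ is therefore at most
\[
\binom dn2^{n+2}\delta\le4\delta(2em)^n\le4\sqrt\delta\le\frac12.
\]
Outside this event, lemma~\ref{lem:diff} gives $q\le12$ on every $K_I$.

Given $(F,\rho)$, the mean of $\norm{\Pi\sigma}_2^2$ is at most $k$, so $\norm{\Pi\sigma}_2^2\le4k$ with probability at least $3/4$. In that case there is a $y$ with $\Pi y=\Pi\sigma$, at most $6k$ nonzero coordinates, and $\norm y_2^2\le6d$. Indeed, if $k\le d$, this is lemma~\ref{lem:sparse} with $c_i=1$ and $\pi_i=k/d$; if $k>d$, take $y=\sigma$. Such a $y$ is a sum of $\lceil6k/n\rceil$ vectors from the balls $K_I$. So $q(\sigma)=q(y)\le12\lceil6k/n\rceil$ with probability at least $3/8$, and~\eqref{eq:reduce} gives $M(t)\le24+144k/n$. To finish, use $n\ge L/(4C_1\ln(et))$.
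\end{proof}

\subsection{The Endpoint}

\begin{lem}[Endpoint]\label{lem:endpoint}
We have $M(T)\le Ck$.
\end{lem}
\begin{rem}
Lemma~\ref{lem:blocks} reaches only $t\le\delta^{-c}$. The present lemma supplies the exact powers of $\delta$ in corollary~\ref{cor:examples}.
\end{rem}
\begin{proof}
We may assume $k\le M(T)$. Since $M(T)\le\delta^{-\alpha/(p-\alpha)}$, we may also assume that $\delta$ is below a constant of our choice. Put $t=(k/\delta)^{1/p}$, and let $d=4^\ell$ be the least power of $4$ with $d^{1-p/2}\ge k/\delta$. Then
\[
d\le\delta^{-C}\le D\quad\text{and}\quad b^p=d\delta/k\ge d^{p/2}.
\]
Fix constants $\eta>0$ and $C_2\ge1$ with
\[
p+\eta<2,\qquad\frac\alpha p+\eta<1,\qquad\frac{32}{C_2}\sum_{l,j\ge0}2^{-\eta(l+j)}\le\frac14.
\]
Let $J$ be the least integer with $2C_2kd<2^{(1-\eta)J}$. Note that $\ell,J\le CL$.

\emph{Step 1: few coordinates have long images.}
For $0\le l\le\ell$ and $0\le j\le J$, let $B_{lj}$ be the set of $i\le d$ such that $q(ae_i)>12\cdot2^{j\alpha/p}$ for at least a quarter of the $a\in[-2^l,2^l]$, by length. By lemma~\ref{lem:diff},
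\begin{equation}\label{eq:good}
q(ae_i)\le24\cdot2^{j\alpha/p}\quad\text{for all }i\notin B_{lj}\text{ and }\abs a\le2^l.
\end{equation}
Put $s=\lfloor2^{j-lp}b^p\rfloor$, which is at least $1$ because $2^{lp}\le d^{p/2}$. Fix a set $I$ of at most $s$ coordinates, and let $Y$ be uniform on $[-2^{l-1},2^{l-1}]^I$. Then $\norm Y_p\le2^{j/p}b$, so $q(Y)>6\cdot2^{j\alpha/p}$ with probability at most $2\delta$.

We now reflect, as in the proof of L\'evy's maximal inequality. Condition on $(F,\rho)$ and suppose that $i\in I\cap B_{lj}$. The vector $Y'=Y-2Y_ie_i$ has the same law as $Y$, and with probability at least $1/4$,
\[
q(Y)+q(Y')\ge q(2Y_ie_i)>12\cdot2^{j\alpha/p}.
\]
So $q(Y)>6\cdot2^{j\alpha/p}$ with conditional probability at least $1/8$. It follows that
\[
\Prob\{I\cap B_{lj}\ne\emptyset\}\le16\delta.
\]
Now let $I$ be the set of values of $s$ independent uniform indices. Since $1-(1-x)^s\ge\frac12\min\{1,sx\}$ for $0\le x\le1$, we get $\E\min\{1,s\abs{B_{lj}}/d\}\le32\delta$. By Markov's inequality,
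\[
\Prob\big\{s\abs{B_{lj}}/d\ge C_2\delta\,2^{\eta(l+j)}\big\}\le32\delta+\frac{32}{C_2}2^{-\eta(l+j)}.
\]
The sum over $l$ and $j$ is at most $C\delta L^2+1/4$, which is at most $1/2$ for small $\delta$. As $s\ge2^{j-lp-1}d\delta/k$, with probability at least $1/2$ we have
\begin{equation}\label{eq:few}
\abs{B_{lj}}\le2C_2k\,2^{(p+\eta)l-(1-\eta)j}\quad\text{for all }l\le\ell,\ j\le J.
\end{equation}

\emph{Step 2: a sparse preimage uses few of them.}
Condition on a realization satisfying~\eqref{eq:few}. By the choice of $J$, every $B_{lJ}$ is empty. Put $\tau_i=\norm{\Pi e_i}_2^2$, so $\sum_i\tau_i\le k$. Let $l(i)$ be the largest $l\le\ell$ with $4^{-l}\ge\tau_i$, let $j(i)$ be the least $j$ with $i\notin B_{l(i),j}$, and set
\[
\pi_i=4^{-l(i)}\quad\text{and}\quad c_i=2^{j(i)\alpha/p}.
\]
Then $\tau_i\le\pi_i\le4\tau_i+1/d$, so $\sum_i\pi_i\le5k$. An index with $j(i)\ge1$ lies in $B_{l(i),j(i)-1}$. By~\eqref{eq:few} and the choice of $\eta$,
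\[
\sum_ic_i\pi_i\le5k+\sum_{l,j}2^{(j+1)\alpha/p}4^{-l}\abs{B_{lj}}\le Ck.
\]
By~\eqref{eq:good} and subadditivity, for every real $a$,
\[
q(ae_i)\le24c_i\big\lceil\abs a\sqrt{\pi_i}\,\big\rceil\le24c_i(1+\pi_ia^2).
\]
Apply this to the nonzero coordinates of the vector $y$ that lemma~\ref{lem:sparse} provides for $x=\sigma$:
\[
q(\sigma)=q(y)\le24\sum_ic_i\big(\pi_i+\tau_i+(\Pi\sigma)_i^2\big).
\]
The mean of $(\Pi\sigma)_i^2$ over $\sigma$ is $\tau_i$, so the conditional mean of $q(\sigma)$ is at most $72\sum_ic_i\pi_i\le Ck$. Markov's inequality gives $\Prob\{q(\sigma)\le Ck\}\ge1/4$ unconditionally, and~\eqref{eq:reduce} gives $M(t)\le Ck$.

Finally, $(T/t)^p=M(T)/k\ge1$, so by~\eqref{eq:M},
\[
M(T)\le(T/t)^\alpha M(t)\le Ck\,\big(M(T)/k\big)^{\alpha/p}.
\]
Since $\alpha<p$, the ratio $M(T)/k$ is bounded by a constant.
\end{proof}

\subsection{Maps Depending on the Points}\label{sec:tailored}

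The point set below is the one that Charikar and Sahai~\cite{CS} and Lee, Mendel, and Naor~\cite{LMN} use for normed targets, with its two halves rescaled.

\begin{lem}\label{lem:walsh}
Let $D\ge2$ be a power of two, $1\le k\le D$, and $\lambda>0$. Let $h_1,\dots,h_D\in\{-1,1\}^D$ be the rows of a Hadamard matrix, put $a=\lambda\sqrt{k/D}$, and let
\[
P=\{0\}\cup\{\lambda e_1,\dots,\lambda e_D\}\cup\{ah_1,\dots,ah_D\}.
\]
If a linear map $F$ of rank at most $k$ and a star-shaped metric $\rho$ satisfy~\eqref{eq:dist}, then
\[
\mu\big(\lambda\sqrt k\,D^{1/p-1/2}\big)\le3Ak\,\mu(\lambda).
\]
\end{lem}
\begin{proof}
With $\Pi$ as before, $\sum_j\norm{\Pi h_j}_2^2=D\tr\Pi$, so some row $h$ has $\norm{\Pi h}_2^2\le k$. Lemma~\ref{lem:sparse}, with $c_i=1$ and $\pi_i=k/D$, gives a $y$ with $Fy=Fh$ and $\sum_i\lceil\abs{y_i}a/\lambda\rceil\le3k$. A star-shaped metric satisfies $\rho(sz,0)\le\lceil\abs s\rceil\rho(z,0)$ for all real $s$. Therefore
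\[
\mu(aD^{1/p})\le\rho(F(ay),0)\le\sum_i\big\lceil\abs{y_i}a/\lambda\big\rceil\,\rho(F(\lambda e_i),0)\le3Ak\,\mu(\lambda).\qedhere
\]
\end{proof}

\appendix

\section{The Metric and the Truncated Moment}\label{app:moment}

Because $\alpha<\beta<p$, the moment $\E\abs X^\beta$ is finite and we can fix $R\ge1$ with
\begin{equation}\label{eq:R}
\beta\,\E\abs X^\beta\I\{\abs X<R/2\}\ge\alpha\,\E\abs X^\beta.
\end{equation}

\begin{lem}\label{lem:metric}
If $\mu$ is $\alpha$-admissible, then $\rho_\mu$ is a translation invariant, star-shaped metric, and
\[
\frac1k\,\mu(\norm z_\infty/R)\le\rho_\mu(z,0)\le\mu(C\norm z_\infty).
\]
\end{lem}
\begin{proof}
The function $\phi$ is even, nondecreasing in the absolute value of its argument, and subadditive because $\beta<1$. Averages, truncation at $1$, and suprema preserve subadditivity. So it only remains to prove the two bounds for $z\ne0$. The left one follows from $s=\norm z_\infty/R$ and $\phi(R)\ge1$. For the right one, the average in~\eqref{eq:rho} is at most $(s_0/s)^\beta$ with $s_0=C\norm z_\infty$, and $\mu(s)\min\{1,(s_0/s)^\beta\}\le\mu(s_0)$ by admissibility.
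\end{proof}

\begin{lem}\label{lem:mean}
The function $t^\alpha\,\E S(t)$ is nonincreasing on $[1/2,\infty)$ and equals $1$ at $t=1$.
\end{lem}
\begin{proof}
We have $\E S(t)=g(1/t)/g(1)$ with $g(s)=\E\min\{s\abs X,R\}^\beta$. As $X$ has a density, we may differentiate under the expectation. For $0<s\le2$, \eqref{eq:R} gives
\[
sg'(s)=\beta s^\beta\,\E\abs X^\beta\I\{\abs X<R/s\}\ge\alpha s^\beta\,\E\abs X^\beta\ge\alpha g(s).
\]
So $g(s)/s^\alpha$ is nondecreasing on $(0,2]$.
\end{proof}

\begin{lem}\label{lem:dkw}
For $\eta>0$,
\[
\Prob\Big\{\sup_{t>0}\abs{S(t)-\E S(t)}>\eta\Big\}\le2\exp\big(-2k\eta^2/\phi(R)^2\big).
\]
\end{lem}
\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant~\cite{Massart}, the empirical distribution function of $k$ i.i.d.\ samples is uniformly within $\eta'$ of the true one, except with probability $2e^{-2k\eta'^2}$. Apply this to the $\abs{X_j}$ with $\eta'=\eta/\phi(R)$. Then integrate, using $\phi(z/t)=\int_0^{\phi(R)}\I\{\phi(z/t)>h\}\,dh$, where each set in the integrand has the form $\{\abs z>u\}$.
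\end{proof}

\section{Sparse Preimages}\label{app:sparse}

The distribution in the next proof is the proportional volume sampling of Nikolov, Singh, and Tantipongpipat~\cite{NST}, in the Bernoulli form analyzed by Derezi\'nski, Liang, and Mahoney~\cite{DLM}. The determinant identities come from those papers. We apply them to reweighted vectors in order to account for the costs $c_i$.

\begin{lem}\label{lem:sparse}
Let $\Pi$ be an orthogonal projection on $\R^d$, let $\tau_i=\norm{\Pi e_i}_2^2$, and let $c_i>0$ and $0<\pi_i\le1$. For every $x\in\R^d$ there is a $y\in\R^d$ with $\Pi y=\Pi x$ and
\[
\sum_{i:\,y_i\ne0}c_i(1+\pi_iy_i^2)\le\sum_{i=1}^dc_i\big(\pi_i+\tau_i+(\Pi x)_i^2\big).
\]
\end{lem}
\begin{proof}
Assume $\Pi\ne0$, as otherwise $y=0$ works. All operators below act on the range of $\Pi$. Put $z=\Pi x$ and $f_i=\Pi e_i$, so that $\sum_if_if_i^\top$ is the identity. Let $\chi_i$ be independent Bernoulli variables with means $\pi_i$, and set
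\[
W=\sum_i\frac{\chi_i}{c_i\pi_i}f_if_i^\top,\qquad G=\E W=\sum_i\frac1{c_i}f_if_i^\top.
\]
The operator $G$ is positive definite. By the Cauchy--Schwarz inequality, for any $v$ in the range of $\Pi$,
\[
\ip v{G^{-1}v}=\sum_i\ip v{f_i}\ip{f_i}{G^{-1}v}\le\Big(\sum_ic_i\ip v{f_i}^2\Big)^{1/2}\ip v{G^{-1}v}^{1/2}.
\]
Taking $v=z$, and then summing over an orthonormal basis,
\begin{equation}\label{eq:G}
\ip z{G^{-1}z}\le\sum_ic_iz_i^2\quad\text{and}\quad\tr G^{-1}\le\sum_ic_i\tau_i.
\end{equation}

For any fixed operator $U$, $\det(W+U)$ is affine in each $\chi_i$, since the terms of $W$ have rank at most one. Hence $\E\det(W+U)=\det(G+U)$. Let $\tilde\E$ be the expectation under the probability measure with density $\det W/\det G$. Under this measure $W$ is almost surely invertible, and
\[
1+\tilde\E\ip z{W^{-1}z}=\frac{\E\det(W+zz^\top)\I\{\det W>0\}}{\det G}\le\frac{\det(G+zz^\top)}{\det G}=1+\ip z{G^{-1}z}.
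\]
Conditioning on $\chi_i=1$ and using the same multilinearity,
\[
\tilde\E\chi_i=\pi_i\,\frac{\det\big(G+(\pi_i^{-1}-1)c_i^{-1}f_if_i^\top\big)}{\det G}\le\pi_i+\frac{\ip{f_i}{G^{-1}f_i}}{c_i}.
\]
Define $y_i=\chi_i\ip{f_i}{W^{-1}z}/(c_i\pi_i)$. Then $\Pi y=\sum_iy_if_i=z$ and $\sum_ic_i\pi_iy_i^2=\ip z{W^{-1}z}$. Therefore
\[
\tilde\E\sum_{i:\,y_i\ne0}c_i(1+\pi_iy_i^2)\le\sum_ic_i\pi_i+\tr G^{-1}+\ip z{G^{-1}z}.
\]
By~\eqref{eq:G}, some realization of $y$ satisfies the claim.
\end{proof}

\section{Two Conjectures of Casey}\label{app:conj}

The metric of~\cite{Casey} is
\[
\rho^\xi(u,v)=\frac1k\sum_{j=1}^k\xi(\abs{u_j-v_j})\quad\text{with}\quad\xi(\lambda)=\ln(1+\sqrt\lambda)+\frac12\ln(1+\lambda).
\]
The first proposition confirms \cite[conjecture~1.0.2]{Casey}, after a union bound over pairs.

\begin{prop}[Stable Matrices]
Let $F$ be $p$-stable, $\mu(\lambda)=\E\xi(\lambda\abs X)$, and $r>0$. Then $(F,\rho^\xi)$ is an $(\epsilon,\delta)$-embedding above $r$ once $k\ge C_{p,r}\,\epsilon^{-2}\ln(2/\delta)$.
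\end{prop}
\begin{proof}
The function $g(u)=\xi(e^u)$ has an increasing derivative with values in $(0,1)$. Hence $\abs{\xi(\lambda\abs X)-\xi(\lambda)}\le\abs{\ln\abs X}$. Also $\E\abs X^{\pm\theta}<\infty$ for $0<\theta<\min\{1,p\}$. So the variables $\xi(\lambda\abs X)-\mu(\lambda)$ are subexponential uniformly in $\lambda$. By Bernstein's inequality~\cite[section~2.8]{Vershynin}, the average of $k$ independent copies exceeds $\Delta\in(0,1)$ in absolute value with probability at most $2\exp(-c_pk\Delta^2)$.

For $\lambda\ge r/2$,
\[
\lambda\mu'(\lambda)=\E g'(\ln(\lambda\abs X))\ge\E g'(\ln(r\abs X/2))=:\kappa\in(0,1).
\]
So for $\lambda>r$, both $\mu((1+\epsilon)\lambda)$ and $\mu(\lambda/(1+\epsilon))$ differ from $\mu(\lambda)$ by at least $\kappa\epsilon/2$. Take $\Delta=\kappa\epsilon/2$.
\end{proof}

The second refutes the conjecture in \cite[remark~3.0.4]{Casey} that $O(\epsilon^{-2}\ln^2N)$ rows give an upper estimate at small distances. A number of rows linear in $N$ is necessary.

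\begin{prop}[Small Distances]
Let $F$ be a $k\times(N-1)$ Cauchy matrix and $0<\epsilon<1$. Then
\[
\limsup_{\lambda\to0}\ \Prob\big\{\rho^\xi(F(\lambda e_i),0)\le(1+\epsilon)\muC(\lambda)\text{ for all }i<N\big\}\le\exp\Big(-\frac{N-1}{16k}\Big).
\]
\end{prop}
\begin{proof}
As $\lambda\to0$, the ratio $\rho^\xi(F(\lambda e_i),0)/\muC(\lambda)$ tends to $(k\sqrt2)^{-1}\sum_j\abs{F_{ji}}^{1/2}$. This limit exceeds $2$ if some $\abs{F_{ji}}>8k^2$. Each of the $k(N-1)$ independent entries is that large with probability $(2/\pi)\arctan(1/(8k^2))\ge1/(16k^2)$. The claim follows from Fatou's lemma.
\end{proof}

\end{document}
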